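# How Much of a Weak Signal Can Machines Learn?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask what share of the Bayes forecast's gain over zero can be guaranteed in polynomial time. The signal is a sum of independent centered components with known distributions, the noise is Gaussian with known variance, and the covariates are exogenous but otherwise arbitrary. We construct a multiplicative update, computable in polynomial time for finitely supported and Gaussian spike-and-slab priors, that always earns half of the Bayes gain in expected log score. Under weak signals and a sixth-moment condition, it earns half of the Bayes expanding-window out-of-sample $R^2$, up to a term of the order of the squared population $R^2$. In linear regressions with i.i.d. observations, covariates spanned by at most $\gamma n$ independent factors, and concentrated signal strength, its combination with Ridge earns an asymptotic share $1/(2+\gamma)$. Conditional on a hardness conjecture for sparse regression, whose low-degree version we prove, no polynomial-time method guarantees more.

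**Keywords:** Weak Signals, Out-of-Sample $R^2$, Bayes Risk, Online Learning, Computational Limits

## 1 Introduction

When covariates explain little of an outcome, forecasting zero is nearly optimal, and a method must be judged by how much it gains over zero. Shen and Xiu (2025) show that Ridge has a positive gain and Lasso does not. In their setting, the eigenvalues of the covariance matrix are bounded above and below and every coefficient is individually negligible.

A small $R^2$ does not imply that setting. A few coefficients may carry the signal, the covariates may be nearly collinear, and the relation may be nonlinear. Ridge can then collect a vanishing part of the available gain. The Bayes forecast collects all of it, but requires a high-dimensional integral that is believed to be intractable in general. Whether machines can learn weak signals is therefore partly a question about computation: *what share of the Bayes gain can an efficient method guarantee, whatever the design and the distribution of the coefficients?*

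We answer this question for independent centered coefficients with known distributions, Gaussian noise of known variance, and exogenous covariates. Gains are expected values, accumulated over an expanding window as in Welch and Goyal (2008). Let $\tau$ denote the signal-to-noise ratio.

Our first result is a finite-sample inequality. We construct a density forecast that updates each coefficient's distribution separately, using one shared residual. It earns at least half of the Bayes gain in log score, for every design, sample size, and signal strength (Theorem 1). It runs in polynomial time for finitely supported and Gaussian spike-and-slab priors.

Weak signals turn this into a statement about out-of-sample $R^2$. Under a sixth-moment condition, the associated point forecast earns half of the Bayes gain as $\tau\to0$, up to a term of order $\tau^2$ (Theorem 2). With i.i.d. observations, if any method captures a fixed fraction of the signal from $n$ observations, ours captures a fixed fraction from $(1+\epsilon)n$ observations.

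For linear regressions we remove the additive term. Suppose that observations are i.i.d., the covariates are arbitrary linear combinations of at most $\gamma n$ independent factors, the realized signal strength concentrates, and $n\tau\to\infty$. A fixed combination of our forecast and Ridge then earns the asymptotic share $1/(2+\gamma)$ (Theorem 3).

This share is optimal for that class, conditional on a conjectured threshold for detection in sparse regression (Theorem 4). We prove the low-degree version of the conjecture. All the positive results are unconditional.

Our paper relates to three strands of work. The first compares particular estimators at low signal-to-noise ratios. Besides Shen and Xiu (2025), Ghosh et al. (2025) show that Ridge is minimax to second order under isotropic Gaussian designs. The second seeks efficient approximations to the Bayes rule, by message passing (Barbier et al., 2019) or posterior sampling (Kumar et al., 2026), under random or well-behaved designs. The third allows arbitrary designs. Exponential weighting obeys oracle inequalities without design conditions (Dalalyan and Tsybakov, 2008; Gerchinovitz, 2013), but has no general polynomial-time implementation. Chandrasekaran et al. (2025) give an efficient method for random supports, with a sample size polynomial in the sparsity.

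Under weak signals, a bound on risk up to a constant factor says nothing about the gain, because zero already satisfies it. To our knowledge, no earlier efficient method guarantees a fixed share of the Bayes gain on arbitrary designs.

Several ingredients are classical. The update is a relative of the exponentiated gradient rule of Kivinen and Warmuth (1997). Forecasting with a fictitious outcome follows Vovk (2001) and Azoury and Warmuth (2001). The link between information and cumulative prediction error goes back to Duncan (1970). The new step is to define the shared residual through the Stein equation of the multiplicative update. This balances the forecast's gain against the information in the sample, with no error term.

Section 2 states the results and Section 3 concludes. Appendix A contains the proofs, and Appendix B the technical lemmas.

**Notation:** $\varphi$ and $\Phi$ are the standard normal density and distribution function. We write $D(\cdot\|\cdot)$ for Kullback–Leibler divergence, $I$ for mutual information, and $\mathbb I$ for an identity matrix. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_{\rm F}$ is the Frobenius norm. The constant $C$ may change between lines.

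## 2 Theoretical Results

### 2.1 Model Setup

For $t=1,\dots,n$, we observe $x_t$ and

$$y_t=f_t+\varepsilon_t,\qquad f_t=\sum_{j=1}^p g_j(x_t,\beta_j),\tag{1}$$

where the functions $g_j$ are known. Write $X=(x_1,\dots,x_n)$ and $\tau=n^{-1}\sum_t\mathbb Ef_t^2$.

**Assumption 1.** *The variables $X,\beta_1,\dots,\beta_p,\varepsilon$ are mutually independent, $\varepsilon\sim N(0,\mathbb I)$, and $\beta_j\sim F_j$. Each $g_j(x_t,\beta_j)$ is square integrable, and $\int g_j(x,b)F_j(db)=0$ for all $x$.*

Linear regression is the case $g_j(x,b)=x_jb$. The parameter $\beta_j$ can also describe a curve, a tree, or a neuron. The covariates may be deterministic, collinear, or serially dependent, and $p$ is unrestricted.

Let $\mathcal F_t=\sigma(X,y_1,\dots,y_t)$. The gain over zero of $\mathcal F_{t-1}$-measurable forecasts $\hat y_t$ is

$$\mathcal G(\hat y)=\frac1n\sum_{t=1}^n\mathbb E\big[y_t^2-(y_t-\hat y_t)^2\big].$$

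Dividing by $1+\tau$ gives the out-of-sample $R^2$, computed from expected sums of squares. The Bayes forecast $m_t=\mathbb E(f_t|\mathcal F_{t-1})$ has the largest gain, $\mathcal G^*=n^{-1}\sum_t\mathbb Em_t^2$, since

$$\mathcal G(\hat y)=\mathcal G^*-\frac1n\sum_t\mathbb E(m_t-\hat y_t)^2.\tag{2}$$

We also consider density forecasts $h_t$. Let $P$ be the law of $(X,y)$, let $P_0$ be its law when $f=0$, and let $Q$ be its law when each $y_t$ is drawn from $h_t$. The gain in log score is

$$\mathbb E\sum_t\log\frac{h_t(y_t)}{\varphi(y_t)}=\mathcal K-D(P\|Q),\qquad \mathcal K:=D(P\|P_0)=\frac{n\tau}2-I(\beta;y|X).\tag{3}$$

Thus $\mathcal K$ is the gain of the Bayes density forecast.

### 2.2 Predictors

Define

$$\Lambda(a,z)=\int_0^ae^{sz-s^2/2}\,ds=\frac{\Phi(z)-\Phi(z-a)}{\varphi(z)}.$$

Differentiation under the integral gives

$$\partial_z\Lambda\ge0,\qquad z\Lambda-\partial_z\Lambda=e^{az-a^2/2}-1.\tag{4}$$

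The method keeps a finite measure $w_{j,t}$ for each component, starting from a working prior $w_{j,1}=\tilde F_j$. Unless stated otherwise, $\tilde F_j=F_j$. At time $t$ it takes three steps.

1. Given $x_t$, form $\lambda_t(z)=\sum_j\int\Lambda(g_j(x_t,b),z)\,w_{j,t}(db)$. Let $T_t$ be the inverse of $z\mapsto z+\lambda_t(z)$.
2. Issue the forecasts
$$h_t(y)=\varphi(T_t(y))\,T_t'(y),\qquad \hat y_t=-\int T_t(y)\varphi(y)\,dy.\tag{5}$$
3. Given $y_t$, compute the residual $z_t=T_t(y_t)$ and update, without normalizing:
$$w_{j,t+1}(db)=\exp\{g_j(x_t,b)z_t-g_j(x_t,b)^2/2\}\,w_{j,t}(db).\tag{6}$$

Both $\Lambda$ and $\partial_z\Lambda$ are bounded in $a$, locally uniformly in $z$. Hence $\lambda_t$ is continuously differentiable and nondecreasing, and $T_t$ is a diffeomorphism of $\mathbb R$ with $0<T_t'\le1$.

The density $h_t$ is that of $Z+\lambda_t(Z)$ for standard normal $Z$. For small $a$, $\Lambda(a,z)\approx a+a^2z/2$, so $z_t$ is approximately a standardized residual.

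For finitely supported priors, evaluating $\lambda_t$ takes time linear in the total number of support points. For the Gaussian spike-and-slab regression of Giannone et al. (2021), each $w_{j,t}$ remains an atom at zero plus a multiple of a normal law, and an evaluation takes $O(p)$ operations. Only scalar root finding and one-dimensional integration remain. We count real arithmetic operations, including evaluations of $g_j$, $\exp$, and $\Phi$. Appendix A.1 shows that root-finding errors do not compound.

### 2.3 Analysis of the Density Forecast

**Theorem 1.** *Under Assumption 1,*

$$\mathbb E\sum_{t=1}^n\log\frac{h_t(y_t)}{\varphi(y_t)}\ \ge\ \frac12\,\mathcal K-\frac12\sum_{j=1}^pD(F_j\|\tilde F_j).$$

*In particular, $D(P\|Q)\le\frac12D(P\|P_0)$ when $\tilde F_j=F_j$ for all $j$.*

The weights need not approximate the posterior, and the proof does not claim that they do. If the forecasts gained little, the residuals would retain almost the whole signal. The $p$ separate updates would then jointly extract about $n\tau/2$ units of information about $\beta$. By (3), the sample holds only $n\tau/2-\mathcal K$.

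### 2.4 Out-of-Sample $R^2$ under Weak Signals

**Assumption 2.** *We have $\tau\le1$ and $n^{-1}\sum_t\mathbb Ef_t^6\le K\tau^3$ for a fixed constant $K$.*

Let $V=n^{-1}\sum_t\mathbb E[\operatorname{Var}(f_t|\mathcal F_{t-1})^2]$. By Jensen's inequality, $V\le K^{2/3}\tau^2$.

**Theorem 2.** *Under Assumptions 1–2, the point forecast in (5) satisfies*

$$\mathcal G(\hat y)\ \ge\ \frac12\,\mathcal G^*-\frac14V-C\tau^{1/6}(\mathcal G^*+\tau^2),\tag{7}$$

*where $C$ depends only on $K$.*

The term $V$ arises because a density forecast also earns credit for predicting the variance. With strong signals this term can swamp the bound. With weak signals it is of smaller order than $\tau$, which has the following consequence.

**Corollary 1.** *Suppose that Assumptions 1–2 hold, the $x_t$ are i.i.d., and $\tau\to0$. Fix $c,\epsilon>0$, and suppose that some predictor trained on $n$ observations has expected gain at least $c\tau$ on a new observation. Then the average of the first $\lceil(1+\epsilon)n\rceil$ prediction functions $x_t\mapsto\hat y_t$ has expected gain at least*

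$$\Big(\frac{c\epsilon}{2(1+\epsilon)}-o(1)\Big)\tau$$

*on a new observation.*

For priors on which the recursion is efficient, computation therefore does not raise the sample size at which a fixed fraction of a weak signal becomes learnable, to first order.

### 2.5 The Guaranteed Share in Linear Regression

In proportional dimensions, the gain found by Shen and Xiu (2025) is itself of order $\tau^2$. Covering that case requires the exact size of $V$.

**Assumption 3.** *The model is linear, and $x_t=B\zeta_t$ for a deterministic $p\times d$ matrix $B$. The entries of $\zeta_1,\dots,\zeta_n$ are i.i.d. with mean zero, variance one, and sixth moment at most $K$. For a fixed $\gamma>0$, we have $d\le\gamma n$. Moreover, $\tau\to0$, $n\tau\to\infty$, and $\theta=B^\top\beta$ satisfies $\|\theta\|^2/\tau\xrightarrow{\rm P}1$ and $\mathbb E\|\theta\|^6\le K\tau^3$.*

No eigenvalue bounds are imposed on $B$, and individual coefficients may be large relative to their standard errors. The conditions on $\theta$ hold, for example, for well-conditioned covariances and Gaussian spike-and-slab priors with a diverging expected number of nonzero coefficients.

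Let $\hat y_t^r$ be the Ridge forecast from the first $t-1$ observations, with penalty $\sum_jb_j^2/\operatorname{Var}(\beta_j)$ added to the sum of squared errors. Define

$$\hat y_t^c=\frac2{2+\gamma}\,\hat y_t+\frac\gamma{2+\gamma}\,\hat y_t^r.$$

**Theorem 3.** *Under Assumptions 1 and 3,*

$$\liminf_{n\to\infty}\frac{\mathcal G(\hat y^c)}{\mathcal G^*}\ \ge\ \frac1{2+\gamma}.$$

Ridge alone has no such guarantee. Take $B=\mathbb I$, $p\sim\gamma n$, and symmetric three-point coefficients with $k\to\infty$ nonzero entries on average, where $k\log p=o(n\tau)$. The entropy of $\beta$ is $o(n\tau)$, so (3) and Lemma 1 give $\mathcal G^*\sim\tau$. Ridge's gain depends only on the variances of the coefficients and remains of order $\tau^2$.

### 2.6 Optimality of the Share

Let $p\to\infty$ and $k=\lceil\log^2p\rceil$. Let $b\in\{0,\pm1\}^p$ have i.i.d. entries, each sign having probability $k/(2p)$. Let $A$ and $A'$ be independent $d\times p$ standard Gaussian matrices. Let $s_1,\dots,s_d$ be known numbers in a fixed finite subset of $(0,\infty)$. Under $H_1$ we observe $A$ and

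$$r_i=\sqrt{s_i/k}\,(Ab)_i+e_i,\qquad i=1,\dots,d,$$

with independent standard normal $e_i$. Under $H_0$ we still observe $A$, but $r$ is generated from $A'$.

**Conjecture 1.** *If*

$$\limsup_{p\to\infty}\frac1{2k\log p}\sum_{i=1}^d\frac{s_i}{1+s_i}<1,\tag{8}$$

*then every randomized polynomial-time test whose size tends to zero has power tending to zero.*

For a common value $s$, the boundary is $d=2k\log p\,(1+s)/s$. This is the message-passing threshold of Reeves et al. (2019). Bandeira et al. (2022) and Arpino and Venkataramanan (2023) give low-degree evidence for such a barrier. The formulation with several noise levels is ours, so we supply the corresponding evidence, using the conditioning idea of Bandeira et al. (2022).

**Proposition 1.** *Assume (8), and condition under both hypotheses on $b$ having $k'$ nonzero entries, where $k'/k\to1$. Let $J=o(k\log p)$. There are an event $E$ with $\mathrm P_1(E)\to1$ and a constant $C$ such that, for large $p$,*

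$$|\mathbb E_1(\psi\mathbf 1_E)|\le C(\mathbb E_0\psi^2)^{1/2}$$

*for every square-integrable $\psi(A,r)$ that is a polynomial of degree at most $J$ in $A$.*

**Theorem 4.** *Assume Conjecture 1 and fix $\gamma>0$. Consider any randomized forecasting algorithm $\check y$ that is given $B$ and the prior and runs in time polynomial in $(n,p)$. There is a sequence of models satisfying Assumptions 1 and 3, with Gaussian covariates and i.i.d. three-point coefficients, along which*

$$\mathcal G(\check y)\le(1+o(1))\frac{\tau^2}{2\gamma},\qquad \mathcal G^*\ge(2+\gamma-o(1))\frac{\tau^2}{2\gamma}.$$

*In particular, $\limsup\mathcal G(\check y)/\mathcal G^*\le1/(2+\gamma)$.*

The theorem also shows that both constants in (7) are conditionally optimal. By Lemma 4, an efficient guarantee with leading terms $c_1\mathcal G^*-c_2V$, where $c_1,c_2>0$, would require

$$c_1\Big(\frac12+\frac1\gamma\Big)-c_2\le\frac1{2\gamma}\qquad\text{for every }\gamma>0.$$

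This forces $c_1\le1/2$ and $c_2\ge c_1/2$.

The hard models have covariance rank about $\gamma n$ and $p\gg n$. We do not claim optimality within the smaller class $p\le\gamma n$.

### 2.7 Choice of Prior and Learning Rate

Given $N$ candidate product priors $F^{(i)}$, run the recursion for each and average the $N$ joint densities. Let $\bar H_t$ be the one-step distribution function of this mixture, and use $T_t=\Phi^{-1}\circ\bar H_t$ in (5).

**Proposition 2.** *Under Assumptions 1–2, the resulting forecast satisfies (7) with the additional term*

$$-\frac Cn\Big\{\log N+\min_{i\le N}\sum_jD(F_j\|F_j^{(i)})\Big\}.$$

For example, suppose that $F_j=(1-q)\delta_0+qN(0,v)$, with unknown $q$ and $v$ lying between fixed powers of $np$. A geometric grid of polynomial size contains $\tilde q\in[(1-1/p)q,q]$ and $\tilde v\in[v,(1+1/p)v]$. The sum of divergences is then bounded, so the cost is $O(\log(np)/n)$.

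The factor one half is needed only against a benchmark with equally informative data. For $\eta\in(0,1/2)$, let $\hat y^\eta$ be the forecast obtained with components $\eta g_j$ and initial weights $F_j/\eta$. Let $\mathcal G^*_\eta$ be the Bayes gain when the noise has standard deviation $1/\eta$.

**Proposition 3.** *Under Assumptions 1–2, $\mathcal G(\hat y^\eta)\ge(1-2\eta)\mathcal G^*_\eta-C\tau^{4/3}$, where $C$ depends only on $K$.*

## 3 Conclusion

For the priors considered here, an efficient recursion secures half of the Bayes gain from weak signals on every exogenous design, up to a term of order $\tau^2$. In the linear regressions of Assumption 3, the guaranteed share is $1/(2+\gamma)$, and under Conjecture 1 it is the best possible. Our arguments do not cover non-Gaussian noise, feedback from outcomes to covariates, or a fully unknown prior. Fan et al. (2026) study the estimation of such a prior.

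## Appendix A Mathematical Proofs

### A.1 Proof of Theorem 1

Put $u_t=y_t-z_t=\lambda_t(z_t)$ and $\kappa_t=\lambda_t'(z_t)\ge0$. Let $W_t$ be the total mass of $w_{1,t},\dots,w_{p,t}$. By (4) and (6),

$$W_{t+1}-W_t=z_tu_t-\kappa_t.\tag{A1}$$

Since $z_tu_t\le y_t^2/4$ and $W_{t+1}\ge0$, this implies

$$0\le W_t\le W_1+\|y\|^2/4,\qquad \kappa_t+u_t^2/2\le W_t+y_t^2/2.\tag{A2}$$

Thus $W_t$, $\kappa_t$, and $u_t^2$ are integrable.

As a function of $y_t$, the variable $u_t$ has derivative $\kappa_t/(1+\kappa_t)$. Gaussian integration by parts in $\varepsilon_t$ gives

$$\mathbb E\Big[y_tu_t-\frac{\kappa_t}{1+\kappa_t}\Big]=\mathbb Ef_tu_t.\tag{A3}$$

For $\kappa\ge0$ we have $2\log(1+\kappa)\le\kappa+\kappa/(1+\kappa)$. Using this and (A1),

$$2\log\frac{h_t(y_t)}{\varphi(y_t)}=(y_t+z_t)u_t-2\log(1+\kappa_t)\ge W_{t+1}-W_t+y_tu_t-\frac{\kappa_t}{1+\kappa_t}.$$

Summing over $t$ and applying (A3) yields

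$$2\,\mathbb E\sum_t\log\frac{h_t(y_t)}{\varphi(y_t)}\ \ge\ \mathbb E(W_{n+1}-W_1)+\mathbb Ef^\top u.\tag{A4}$$

We next bound the right-hand side from below. Let

$$L_j(b)=\exp\sum_t\{g_j(x_t,b)z_t-g_j(x_t,b)^2/2\}.$$

Let $\pi$ be the posterior of $\beta$ given $(X,y)$, with marginals $\pi_j$. The Gibbs variational inequality and $\log x\le x-1$ give

$$\sum_j\int\log L_j\,d\pi_j-\sum_j\int(L_j-1)\,d\tilde F_j\ \le\ \sum_jD(\pi_j\|\tilde F_j)\ \le\ D\big(\pi\,\big\|\,{\textstyle\bigotimes_j}\tilde F_j\big).\tag{A5}$$

The second sum on the left equals $W_{n+1}-W_1$. The components are independent and centered given $X$, so $\sum_{j,t}\mathbb Eg_j(x_t,\beta_j)^2=n\tau$. The first sum therefore has expectation

$$\mathbb Ef^\top z-n\tau/2=n\tau/2-\mathbb Ef^\top u.$$

The last term in (A5) has expectation $I(\beta;y|X)+\sum_jD(F_j\|\tilde F_j)$. By (3),

$$\mathbb E(W_{n+1}-W_1)+\mathbb Ef^\top u\ \ge\ \mathcal K-\sum_jD(F_j\|\tilde F_j).$$

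Together with (A4), this proves the theorem. □

*Approximate roots.* Suppose that each update uses a value within $\epsilon$ of $z_t$, and that the resulting mass is within $\epsilon$ of its exact one-step value. The same proof loses at most $n\epsilon(1+\sqrt\tau)$. By (A2), $z_t^2\le C(p+\|y\|^2)$ when $n\epsilon\le1$. Also, $|\partial_ze^{az-a^2/2}|\le(1+|z|)e^{z^2/2}$. Hence $O(p+\|y\|^2+\log(1/\epsilon))$ bisection steps suffice.

### A.2 Proof of Theorem 2 and Corollary 1

Theorem 1 gives $2D(P\|Q)\le\mathcal K$. By (2) and Lemma 3,

$$\mathcal G^*-\mathcal G(\hat y)\le\mathcal K/n+C\tau^{1/6}(\mathcal K/n+\tau^2).$$

Lemma 1 and $V\le C\tau^2$ now give (7).

For the corollary, $\mathbb Em_t^2$ is nondecreasing in $t$ when covariates are i.i.d., and it is at least $c\tau$ for $t>n$. At the horizon $\lceil(1+\epsilon)n\rceil$, we therefore have $\mathcal G^*\ge c\epsilon\tau/(1+\epsilon)$. The $t$-th prediction function has the same expected gain on a new observation as at time $t$. The gain is concave in the forecast, so (7) proves the claim. □

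### A.3 Proof of Theorem 3

The Marcinkiewicz–Zygmund inequality gives $\mathbb Ef_t^6\le C\mathbb E\|\theta\|^6$, so Assumption 2 holds. By Theorem 2 and Lemma 4,

$$\mathcal G(\hat y)\ge\tfrac12\mathcal G^*-\tfrac14\tau^2-o(\mathcal G^*+\tau^2).\tag{A6}$$

Given $\zeta_1,\dots,\zeta_n$, Ridge is the best forecast that is linear in past outcomes. At time $t+1$, compare it with $c\,\zeta_{t+1}^\top\sum_{s\le t}\zeta_sy_s$, where $c=\tau/(\gamma n)$. Since $\mathbb E\|\zeta_s\|^2y_s^2\le d+(d+C)\tau$, this forecast has gain at least

$$2ct\tau-c^2\{t^2\tau+td+t(d+C)\tau\}\ge\frac{t\tau^2}{\gamma n}(1-O(\tau)).$$

Averaging over $t$ gives

$$\mathcal G^*\ge\mathcal G(\hat y^r)\ge(1-o(1))\frac{\tau^2}{2\gamma}.\tag{A7}$$

By concavity, $\mathcal G(\hat y^c)$ is at least the weighted average of the lower bounds in (A6) and (A7). The terms in $\tau^2$ cancel, leaving $\mathcal G^*/(2+\gamma)-o(\mathcal G^*+\tau^2)$. Finally, $\tau^2=O(\mathcal G^*)$ by (A7). □

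### A.4 Proof of Theorem 4

We first fix a small $\tau$ and let $p\to\infty$. Constants may depend on $\gamma$ but not on $\tau$.

*The models.* For a constant $C_0$ chosen below, set

$$\bar\tau=\tau-(1+1/\gamma)\tau^2+C_0\tau^3,\qquad n=\lfloor2k\log p/\bar\tau\rfloor,\qquad d=\lfloor\gamma n\rfloor.$$

Take $B=A^\top/\sqrt d$ and $\beta=\sqrt{\tau/k}\,b$. Let $Z$ be the $n\times d$ standard Gaussian matrix with rows $\zeta_t^\top$.

When $A$ is random, $\|\theta\|^2/\tau$ is distributed as $(\|b\|^2/k)(\chi_d^2/d)$, which tends to one in $L^3$. Hence there is $\epsilon_p\to0$ such that, with probability tending to one,

$$\mathbb E\big(\,|\|\theta\|^2/\tau-1|^3\,\big|\,A\big)\le\epsilon_p.$$

Call such an $A$ regular.

*The reduction.* Let $\sigma_1\ge\dots\ge\sigma_d$ be the eigenvalues of $\tau Z^\top Z/d$. Then

$$n^{-1}\sum_i\sigma_i\xrightarrow{\rm P}\tau,\qquad n^{-1}\sum_i\sigma_i^2\xrightarrow{\rm P}(1+1/\gamma)\tau^2,\tag{A8}$$

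and $\sigma_1\le C\tau$ with probability tending to one. Each singular value of $Z$ is a 1-Lipschitz function of $Z$. By Gaussian concentration and a union bound, all the $\sigma_i$ are uniformly within $o_{\rm P}(1)$ of deterministic values.

We can therefore choose deterministic positive multiples $s_i\le C\tau$ of $\tau^3$ such that $\sigma_i\le s_i\le\sigma_i+3\tau^3$ for all $i$, with probability tending to one. Since $\sigma/(1+\sigma)\le\sigma-\sigma^2+\sigma^3$, a large enough $C_0$ ensures that $\sum_is_i/(1+s_i)\le n(\bar\tau-\tau^3)$ for large $p$. Thus (8) holds.

Given an instance $(A,r)$ of the testing problem, draw $Z$ independently, and accept $H_0$ if some $\sigma_i>s_i$. Otherwise write

$$\sqrt{\tau/d}\,Z=\sum_{i\le\min(n,d)}\sqrt{\sigma_i}\,U_iO_i^\top,$$

where $O=(O_1,\dots,O_d)$ is orthogonal. Define $y$ by

$$U_i^\top y=\sqrt{\sigma_i/s_i}\,r_i+\sqrt{1-\sigma_i/s_i}\,e_i',$$

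with fresh standard normal $e_i'$, and fill its remaining coordinates with fresh standard normal noise.

The matrix $OA$ is standard Gaussian and independent of $Z$. Under $H_1$, up to an event of vanishing probability, $(Z,y)$ follows our regression model with loading matrix $(OA)^\top/\sqrt d$. Run the algorithm on these data and compute its realized gain

$$\hat{\mathcal G}=n^{-1}\sum_t\{y_t^2-(y_t-\check y_t)^2\}.$$

*Size.* Under $H_0$, condition on $A$, $Z$, $b$, and the algorithm's random seed. Then $y\sim N(0,\Omega)$, where $\Omega=\mathbb I+\tau'ZZ^\top/d$ and $\tau'=\tau\|b\|^2/k\xrightarrow{\rm P}\tau$.

Write $y_t=\mu_t+\xi_t$, with one-step means $\mu_t$ and independent innovations $\xi_t\sim N(0,\omega_t)$. We have $\prod_t\omega_t=\det\Omega$. With probability tending to one, $\omega_t\le\Omega_{tt}\le2$ for all $t$.

Put $\delta_t=\check y_t-\mu_t$. When all $\omega_t\le2$, the process $\exp\{\frac14\sum_{s\le t}(2\xi_s\delta_s-\delta_s^2)\}$ is a supermartingale. Therefore

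$$\frac1n\sum_t(y_t-\check y_t)^2\ge\frac1n\sum_t\xi_t^2-o_{\rm P}(1)\ge(\det\Omega)^{1/n}-o_{\rm P}(1),$$

where the second step uses the law of large numbers and the arithmetic–geometric mean inequality.

By (A8) and $\log(1+x)\ge x-x^2/2$, we have $n^{-1}\log\det\Omega\ge\tau-(1+1/\gamma)\tau^2/2-o_{\rm P}(1)$. Also, $\|y\|^2/n\xrightarrow{\rm P}1+\tau$. Expanding the exponential gives, for a constant $C_1>0$,

$$\hat{\mathcal G}\le\frac{\tau^2}{2\gamma}+C_1\tau^3+o_{\rm P}(1).$$

The test that rejects when $\hat{\mathcal G}>c_\tau:=\tau^2/(2\gamma)+(C_1+1)\tau^3$ thus has size tending to zero.

*Power.* Suppose that, for infinitely many $p$, the algorithm has gain at least $c_\tau+\tau^3$ for every regular matrix. For such a matrix, $\hat{\mathcal G}\le\|y\|^2/n$, and $\|y\|^2/n$ has bounded second moment. Hence

$$\tau^3\le\mathbb E(\hat{\mathcal G}-c_\tau)_+\le C\,\mathrm P(\hat{\mathcal G}>c_\tau)^{1/2}.$$

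The power stays away from zero along these $p$, contradicting Conjecture 1. So for all large $p$, some regular matrix has $\mathcal G(\check y)<c_\tau+\tau^3$.

*The Bayes gain.* For this matrix and large $p$, $\mathbb E\|\theta\|^2$ is within $\tau^3$ of $\tau$. Mutual information is at most the entropy of $b$, which is at most $k\log(2ep/k)\le k\log p$. By (3),

$$2\mathcal K/n\ge(1+1/\gamma)\tau^2-C\tau^3.$$

Now let $\tau\to0$, choosing $p$ sufficiently large at each step. The resulting models satisfy Assumption 3. Lemmas 1 and 4 give

$$2\mathcal K/n\le\mathcal G^*+\tau^2/2+o(\mathcal G^*+\tau^2).$$

It follows that $\mathcal G^*\ge(1/2+1/\gamma-o(1))\tau^2$, as claimed. □

### A.5 Proof of Proposition 1

Put $v=b/\sqrt{k'}$, $s_i'=s_ik'/k$, $\rho_i=s_i'/(1+s_i')$, and $\bar r_i=r_i/\sqrt{1+s_i'}$. Under both hypotheses, $\bar r$ is standard Gaussian and independent of $v$. Given $(\bar r,v)$, the rows of $A$ are independent. Their laws are $N(0,\mathbb I)$ under $H_0$ and $N(\sqrt{\rho_i}\,\bar r_iv,\ \mathbb I-\rho_ivv^\top)$ under $H_1$. Note that (8) implies $d=O(k\log p)$.

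Within each of the finitely many groups with equal $s_i$, rotate the rows, depending on $\bar r$, so that only one row has a nonzero mean. This preserves degrees in $A$. Denote these leading rows by $a_c$ and their means by $\mu_cv$. Set

$$\mu^2=\sum_c\mu_c^2=\sum_i\rho_i\bar r_i^2,\qquad a=\sum_c\mu_ca_c/\mu,\qquad \nu=\mu/\sqrt{k'}.$$

Under $H_0$, $a$ is standard Gaussian. Under $H_1$, it is Gaussian with mean $\nu b$ and covariance at most $\mathbb I$.

For a small fixed $\epsilon>0$, let $E$ be the event that $\nu^2\le2(1-4\epsilon)\log p$ and $b_ja_j\le\nu+\epsilon\sqrt{\log p}$ on the support of $b$. By (8) and a union bound over $k'=p^{o(1)}$ coordinates, $\mathrm P_1(E)\to1$.

Fix $\bar r$ satisfying the first condition of $E$. Let $L_v$ be the likelihood ratio of the leading rows, multiplied by $\mathbf 1_E$. A normal density with covariance $\mathbb I-\rho vv^\top$ is at most $(1-\rho)^{-1/2}$ times the density with the same mean and covariance $\mathbb I$. Hence

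$$0\le L_v\le C\prod_{j:b_j\ne0}e^{\nu b_ja_j-\nu^2/2}\,\mathbf 1\{b_ja_j\le\nu+\epsilon\sqrt{\log p}\}.$$

Each factor has null expectation at most one and is bounded by $p^{1-2\epsilon}$. If the supports of $v$ and $v'$ share $\ell$ coordinates, then $\mathbb E_0L_vL_{v'}\le Cp^{\ell(1-2\epsilon)}$.

Let $R_v$ be the projection, on polynomials of degree at most $J$, of the likelihood ratio of the remaining rows. Before projection, the null inner product is $\prod_i\{1-\rho_i^2(v^\top v')^2\}^{-1/2}$, taken over those rows. In the Hermite expansion, degree $2i$ contributes the term in $(v^\top v')^{2i}$. With $x=(d+J)\ell^2/k'^2$, it follows that

$$0\le\mathbb E_0R_vR_{v'}\le\sum_{i\le J}\frac{x^i}{i!}\le\sum_{i\ge0}\frac{(xJ)^i}{(i!)^2}\le e^{2\sqrt{xJ}}=p^{o(1)\ell}.$$

Two independent supports share $\ell$ coordinates with probability at most $(k'^2/p)^\ell$. Therefore

$$\mathbb E_0(\mathbb E_vL_vR_v)^2\le C\sum_{\ell\ge0}p^{-\ell(2\epsilon-o(1))}\le C.$$

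Given $\bar r$, we have $\mathbb E_1(\psi\mathbf 1_E)=\mathbb E_0(\psi\,\mathbb E_vL_vR_v)$. Applying Cauchy–Schwarz and integrating over $\bar r$ completes the proof. □

### A.6 Proof of Proposition 2

The mixture $\bar Q$ satisfies $D(P\|\bar Q)\le\log N+\min_iD(P\|Q^{(i)})$, and Theorem 1 bounds the minimum.

For a distribution function $H$, the map $\Phi^{-1}\circ H$ has derivative at most one exactly when $H'\le\varphi(\Phi^{-1}(H))$. This inequality is preserved by mixtures because $\varphi\circ\Phi^{-1}$ is concave. Thus Lemma 3 applies to $\bar Q$, and we conclude as in Section A.2. □

### A.7 Proof of Proposition 3

Relations (A1)–(A3) hold for the modified recursion. They imply

$$\mathbb E(W_{n+1}-W_1)\le\mathbb Ef^\top u-\mathbb E\|u\|^2.$$

Let $\tilde y=\eta f+\varepsilon$, $\tilde m=\mathbb E(f|X,\tilde y)$, and $\Gamma=\mathbb E\|\tilde m\|^2$. Conditioning on all of $\tilde y$ is finer than conditioning on its past, so $\Gamma\ge n\mathcal G^*_\eta$.

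Inequality (A5) holds for any probability measure $\pi$. Apply it with components $\eta g_j$, priors $F_j$, and the posterior given $(X,\tilde y)$. This gives

$$\eta\,\mathbb E\tilde m^\top z-\eta^2n\tau/2-\eta\,\mathbb E(W_{n+1}-W_1)\le I(\beta;\tilde y|X)\le\eta^2n\tau/2.$$

Now $z=\tilde y+(1-\eta)f-u$, $\mathbb E\tilde m^\top\tilde y=\eta n\tau$, and $\mathbb E\tilde m^\top f=\Gamma$. Consequently,

$$(1-\eta)\Gamma-\mathbb E\tilde m^\top u\le\mathbb Ef^\top u-\mathbb E\|u\|^2.$$

Using $2\,\mathbb E\tilde m^\top u\le\Gamma+\mathbb E\|u\|^2$, we obtain $\mathbb E\|f-u\|^2\le n\tau-(1-2\eta)\Gamma$. In particular, $\mathbb E\|u\|^2\le4n\tau$.

Let $\bar u_t=\mathbb E(u_t|\mathcal F_{t-1},\beta)$. Jensen's inequality gives $\mathbb E\|f-\bar u\|^2\le\mathbb E\|f-u\|^2$. Apply Lemma 2 to $U(y)=y-T_t(y)$, splitting at $f_t^2=\tau^{2/3}$, to get

$$\mathbb E(\bar u_t-\hat y_t^\eta)^2\le2\tau^{2/3}\mathbb Eu_t^2+\tau^{-4/3}\mathbb Ef_t^6.$$

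The average of this bound over $t$ is at most $C\tau^{5/3}$. The triangle inequality then yields

$$n^{-1}\mathbb E\|f-\hat y^\eta\|^2\le\tau-(1-2\eta)\mathcal G_\eta^*+C\tau^{4/3},$$

which is the claim. □

## Appendix B Technical Lemmas and Their Proofs

**Lemma 1.** *Under Assumptions 1–2, $\mathcal K/n\le\mathcal G^*/2+V/4+C\tau^3$.*

*Proof.* Let $\xi$ be centered, with variance $v$ and sixth moment $\mu$, and let $Z$ be an independent standard normal variable. We claim that

$$D(\operatorname{Law}(\xi+Z)\|\varphi)\le v^2/4+C\mu.\tag{B1}$$

Convexity bounds the divergence by $v/2$, which settles the case $\mu\ge1/2$.

If $\mu<1/2$, let $\xi'$ have the law of $\xi$ given $|\xi|\le1$. Convexity bounds the left-hand side of (B1) by $D(\operatorname{Law}(\xi'+Z)\|\varphi)+\mu/2$. Moreover, $|\mathbb E\xi'|\le2\mu$, $v':=\mathbb E\xi'^2\le v$, and $\mathbb E|\xi'|^3\le\sqrt\mu$.

Write the density of $\xi'+Z$ as $(1+\psi)\varphi$. A Taylor expansion of $e^{\xi'y-\xi'^2/2}$ in $\xi'$ gives

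$$\psi(y)=v'(y^2-1)/2+r(y),\qquad\|r\|_{L^3(\varphi)}\le C\sqrt\mu.$$

The remainder $r$ is orthogonal to $y^2-1$ in $L^2(\varphi)$. Thus $\int\psi^2\varphi\le v^2/2+C\mu$ and $\int|\psi|^3\varphi\le C\mu$. The inequality $(1+\psi)\log(1+\psi)\le\psi+\psi^2/2+|\psi|^3/2$ proves (B1).

Let $h_t^*$ be the density of $y_t$ given $\mathcal F_{t-1}$. By the chain rule,

$$\mathcal K=\sum_t\mathbb E\{m_t^2/2+D(h_t^*\|\varphi(\cdot-m_t))\}.$$

Apply (B1) conditionally to $\xi=f_t-m_t$, and use $\mathbb E(f_t-m_t)^6\le64\,\mathbb Ef_t^6$. □

**Lemma 2.** *Let $U$ be 1-Lipschitz, let $Z$ be standard normal, and put $\bar U(a)=\mathbb EU(a+Z)$. Then $|\bar U(a)-\bar U(0)|\le|a|$. If $|a|\le1$, then also*

$$|\bar U(a)-\bar U(0)|^2\le2a^2\,\mathbb EU(a+Z)^2.$$

*Proof.* The first bound is immediate. For the second, write

$$\bar U(0)-\bar U(a)=\mathbb E[U(a+Z)(e^{-aZ-a^2/2}-1)].$$

Apply Cauchy–Schwarz and $e^{a^2}-1\le2a^2$. □

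The next proof uses the inequality of Talagrand (1996). If $Y$ has a continuous distribution function $H$, then $\mathbb E\{Y-\Phi^{-1}(H(Y))\}^2\le2D(\operatorname{Law}(Y)\|\varphi)$.

**Lemma 3.** *Suppose that Assumptions 1–2 hold. Let the $T_t$ be $\mathcal F_{t-1}$-measurable diffeomorphisms of $\mathbb R$ with $0<T_t'\le1$, and define the forecasts by (5). Then*

$$\frac1n\sum_t\mathbb E(m_t-\hat y_t)^2\le\frac{2D(P\|Q)}n+C\tau^{1/6}\Big(\frac{D(P\|Q)+\mathcal K}n+\tau^2\Big).$$

*Proof.* Write $\mathbb E_t$ for expectation given $\mathcal F_{t-1}$. Let $D_t=D(h_t^*\|h_t)$ and $D_t^0=D(h_t^*\|\varphi)$. Their expectations sum over $t$ to $D(P\|Q)$ and $\mathcal K$, respectively.

Put $z_t=T_t(y_t)$ and $u_t=y_t-z_t$. Let $z_t^*=\Phi^{-1}(H_t^*(y_t))$, where $H_t^*$ is the distribution function of $h_t^*$. Divergence is invariant under $T_t$, so Talagrand's inequality gives

$$\mathbb E_t(z_t-z_t^*)^2\le2D_t,\qquad\mathbb E_t(y_t-z_t^*)^2\le2D_t^0.$$

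Since $\mathbb E_tz_t^*=0$, it follows that

$$(m_t-\mathbb E_tu_t)^2\le2D_t,\qquad\mathbb E_tu_t^2\le4(D_t+D_t^0).\tag{B2}$$

Take $U(y)=y-T_t(y)$ in Lemma 2. Then $\hat y_t=\bar U(0)$, and

$$\Delta_t:=\mathbb E_tu_t-\hat y_t=\mathbb E_t\{\bar U(f_t)-\bar U(0)\}.$$

With $S_t=\mathbb E_tf_t^2$, that lemma gives $\Delta_t^2\le S_t$. Splitting at $|f_t|=1$ and using Cauchy–Schwarz, it also gives

$$\Delta_t^2\le4S_t\,\mathbb E_tu_t^2+2\,\mathbb E_tf_t^6.$$

Use the second bound when $S_t\le\tau^{1/3}$ and the first otherwise. By (B2) and $S_t^3\le\mathbb E_tf_t^6$,

$$\mathbb E\Delta_t^2\le16\tau^{1/3}\,\mathbb E(D_t+D_t^0)+3\tau^{-2/3}\,\mathbb Ef_t^6.$$

Finally, $(m_t-\hat y_t)^2\le2(1+\tau^{1/6})D_t+(1+\tau^{-1/6})\Delta_t^2$. Taking expectations and averaging over $t$ proves the lemma. □

**Lemma 4.** *Under Assumptions 1 and 3, $V\le\tau^2+o(\mathcal G^*+\tau^2)$.*

*Proof.* We may include $\zeta_1,\dots,\zeta_n$ in each $\mathcal F_t$, since this changes no posterior. Let $M_t=\mathbb E(\theta\theta^\top|\mathcal F_t)$ and $\nu_t=\mathbb E\|M_t\|\le\tau$. The matrix $M_t$ depends only on the first $t$ observations. Hence

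$$\mathbb E\operatorname{Var}(f_{t+1}|\mathcal F_t)^2\le\mathbb E(\zeta_{t+1}^\top M_t\zeta_{t+1})^2\le\mathbb E\|\theta\|^4+C\,\mathbb E\|M_t\|_{\rm F}^2.$$

Assumption 3 gives $\mathbb E\|\theta\|^4=(1+o(1))\tau^2$. Since $\|M_t\|_{\rm F}^2\le\|M_t\|^{1/2}(\operatorname{Tr}M_t)^{3/2}$, Cauchy–Schwarz gives $\mathbb E\|M_t\|_{\rm F}^2\le C\tau^{3/2}\nu_t^{1/2}$.

It remains to bound $\nu_t$. Let $e$ be a leading unit eigenvector of $M_t$, so that $\mathbb E(e^\top\theta)^2=\nu_t$. Put $L=\lceil1/\tau\rceil$, and for $t+L<n$ define

$$\vartheta=L^{-1}\sum_{s=t+1}^{t+L}y_s\,e^\top\zeta_s.$$

Given $(e,\theta)$, this has mean $e^\top\theta$ and variance at most $C(1+\|\theta\|^2)/L$. Thus $\mathbb E\vartheta^2\le C\tau$.

The forecast $c\,\vartheta\,e^\top\zeta_{t+L+1}$ has gain at least $2c\nu_t-Cc^2\tau$. Optimizing over $c$ and comparing with the Bayes forecast yields $\nu_t^2\le C\tau\,\mathbb Em_{t+L+1}^2$. Therefore

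$$n^{-1}\sum_{t=0}^{n-1}\nu_t^2\le C\tau\mathcal G^*+\tau^2L/n.$$

Combining these bounds with Jensen's inequality,

$$V\le(1+o(1))\tau^2+C\tau^2(\mathcal G^*/\tau+L/n)^{1/4}.$$

The conclusion follows from $L/n\to0$ and $\tau^2(\mathcal G^*/\tau)^{1/4}\le\tau^{1/4}(\mathcal G^*+\tau^2)$. □
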